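# Counting the dichotomies of structured data without a random ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cover's theorem counts the linearly realizable dichotomies of any given set of points in general position, and for this reason it also applies to non-linear classifiers. Its extensions to structured data, where a whole polytope or manifold receives one label, are instead averages over objects scattered at random. Here we remove the ensemble in two steps. First, we find the exact mean number of dichotomies when the subspaces spanned by the objects are arbitrary and only the orientation of each object inside its span is random. Second, we prove a capacity formula for individual data sets, under deterministic conditions on their Gram matrices. As an application, we determine the capacity of polynomial separating surfaces of every degree, for objects of any fixed shape.

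## I. Introduction

The expressive power of a classifier can be measured by the number of labelings it can reproduce. Cover [1] computed this number for $p$ points and a hyperplane in $n$ dimensions, and found the capacity $p/n=2$. His only hypothesis is general position. The result therefore holds for a single data set, and it survives non-linear maps to a feature space.

Rotondo, Cosentino Lagomarsino and Gherardi [2] replaced the points by multiplets of $k$ points, with prescribed overlaps and a common label. Averaging over independent, uniformly rotated multiplets, they obtained a recursion for the number of dichotomies and the capacity $(k-\frac12-\sum_{l=2}^k\tilde\Psi_l)^{-1}$, where the $\tilde\Psi_l$ are conditional orthant probabilities. They left non-linear separating surfaces as an open problem. Their derivation is a mean-field one [3]. In their ensemble the exact capacity is $1/\delta$, where $\delta$ is the statistical dimension of the cone generated by a multiplet. This is the replica prediction of Chung, Lee and Sompolinsky [4], and it follows rigorously from conic integral geometry [5–7].

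These results rely on rotational invariance, which a feature map destroys. Several lines of work relax such assumptions. (a) Correlated Gaussian manifolds have been studied with replicas [8]. (b) Universality theorems cover independent entries [9], independent samples with nearly Gaussian projections [10], and Gaussian mixtures with random labels [11]. For polynomial features Gaussian equivalence can fail [12], and sharp feasibility thresholds have recently been proved for the quadratic problem of ellipsoid fitting [13]. (c) Deterministic matrices behave like random ones once every coordinate receives an independent sign, provided their entries are of order $p^{-1/2+o(1)}$ [14,15]. This work is the closest to ours, but in structured data one sign is shared by all the points of an object. (d) For single points, counting formulas are known without general position [16,17].

Here we (i) compute the exact mean number of dichotomies, at finite size, for arbitrary and possibly degenerate spans (Theorem 1); (ii) prove that the capacity is $1/\delta$ for fixed data sets obeying deterministic conditions, with no average over the data (Theorem 2, the main result); and (iii) solve the problem left open in [2] for polynomial surfaces of every fixed degree (Theorem 3).

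## II. Objects, cones and dichotomies

A *template* is a compact set $\mathcal M\subset\mathbb R^k$ that spans $\mathbb R^k$ and on which some linear form is strictly positive. A *data set* is a list of $n\times k$ matrices $X_1,\dots,X_p$, called frames. The $i$th object is $X_i\mathcal M$. In [2], $\mathcal M$ consists of unit vectors with overlaps $\rho_{\mu\nu}$, and the $X_i$ are independent uniform orthonormal frames.

Let $K$ be the convex cone generated by $\mathcal M$, and let $K^*=\{y: y\cdot u\ge0\ \text{for all }u\in K\}$. Both cones are closed, have interior points and contain no line. An admissible dichotomy is a vector of labels $\sigma\in\{\pm1\}^p$. It is *realizable* if, for some $w\in\mathbb R^n$, the function $\xi\mapsto w\cdot\xi$ has sign $\sigma_i$ on the whole $i$th object, that is,
$$\sigma_iX_i^{T}w\in\operatorname{int}K^*,\qquad i=1,\dots,p. \tag{1}$$
We write $C_{n,p}$ for the number of realizable dichotomies of the given data set, and $c_{n,p}=C_{n,p}/2^p$. The letter $C$ alone denotes constants independent of $n$ and $p$.

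The shape of the template enters through the conic intrinsic volumes $v_l=v_l(K)$, $0\le l\le k$. Let $H$ be a standard Gaussian vector in $\mathbb R^k$, and let $\Pi_K$ be the nearest-point projection onto $K$. For polyhedral $K$, $v_l$ is the probability that $\Pi_KH$ lies in the relative interior of an $l$-dimensional face. Other cones are covered by continuity. We use the following standard facts [5,6]:
$$v_l(K^*)=v_{k-l},\qquad \sum_l(-1)^lv_l=0, \tag{2}$$
$$\delta=\delta(K):=\sum_l l\,v_l=\mathbb E|\Pi_KH|^2=k-\delta(K^*). \tag{3}$$
We also use the kinematic formula [5,6]. If $A,B\subset\mathbb R^k$ are closed convex cones, not both subspaces, and $O$ is uniform in $O(k)$, then
$$\mathbb P(A\cap OB\ne\{0\})=2\sum_{a+b-k\in\{1,3,\dots\}}v_a(A)\,v_b(B). \tag{4}$$
Almost surely on this event, the relative interiors of $A$ and $OB$ meet.

## III. Fixed spans (random orientations, finite $n$)

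Fix arbitrary frames $X_i$, with column spaces $W_i$. Replace $X_i$ by $X_iO_i$, where the $O_i$ are independent and uniform in $O(k)$, so that each object turns inside its own span. Since $-O_i$ has the law of $O_i$, the mean of $c_{n,p}$ is the probability that $\sigma=(1,\dots,1)$ is realizable.

Following Cover, we treat one object at a time. For a relatively open convex cone $\mathcal S\subset\mathbb R^n$ put $\chi(\mathcal S)=(-1)^{\dim\mathcal S}$, and put $\chi(\emptyset)=0$. Let $F_l$ be a uniform $l$-dimensional subspace of $\mathbb R^k$. We claim that, for any frame $X$,
$$\mathbb E\,\chi\{w\in\mathcal S: X^Tw\in O\operatorname{int}K^*\}=\sum_l(-1)^lv_l\,\mathbb E\,\chi\{w\in\mathcal S:X^Tw\perp F_l\}. \tag{5}$$

We may assume $\mathcal S\neq\emptyset$. The image $B=X^T\mathcal S$ is a relatively open convex cone, of dimension $b$ say. When non-empty, the set on the left of (5) has dimension $\dim\mathcal S$, and the set on the right almost surely has dimension $\dim\mathcal S-\min(l,b)$. Thus (5) reads
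$$\mathbb P(B\cap O\operatorname{int}K^*\neq\emptyset)=\sum_l(-1)^{(l-b)_+}v_l\,\mathbb P(B\cap F_l^\perp\ne\emptyset). \tag{6}$$

If $B$ is not a subspace, then $0\notin B$ and the terms with $l\ge b$ vanish. Every probability in (6) is then given by (4) with $A=\overline B$. The identity follows because (4) is linear in the intrinsic volumes of the second cone and $v_{k-l}(K^*)=v_l$.

If $B$ is a subspace, the probabilities on the right of (6) equal one. Subtracting $\sum_l(-1)^{l-b}v_l=0$ leaves $2(v_{b-1}+v_{b-3}+\cdots)$, which is the left side by (4). This proves (5).

Now apply (5) to each object in turn, conditioning on the other constraints. These always cut out a relatively open convex cone or the empty set. At the end, object $i$ has been replaced by $V_i$ linear equations, whose normals are generic vectors of $W_i$. Here the $V_i$ are independent and $\mathbb P(V_i=l)=v_l$. If $r$ is the rank of all these equations, then
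$$(-1)^n\,\mathbb Ec_{n,p}=\mathbb E(-1)^{V_1+\dots+V_p+n-r}.$$
Generic vectors attain the largest possible rank. By the defect form of Rado's theorem on independent transversals [18], this rank is
$$r=\min_{S\subset\{1,\dots,p\}}\Big(\dim\sum_{i\in S}W_i+\sum_{i\notin S}V_i\Big).$$
We have proved the following result.

**Theorem 1.** *For arbitrary spans $W_1,\dots,W_p$ and independent uniform orientations inside them,*
$$\mathbb EC_{n,p}=2^p\,\mathbb E(-1)^{\nu},\qquad \nu=\max_{S}\Big(\sum_{i\in S}V_i-\dim\sum_{i\in S}W_i\Big). \tag{7}$$

Suppose that the spans are in general position, meaning that $\dim\sum_{i\in S}W_i=\min(n,k|S|)$ for all $S$. Then $\nu=(\sum_iV_i-n)_+$. By (2), the mean count $\bar C_{n,p}$ satisfies, for $p\geq1$,
$$\bar C_{n,p}=2^{p+1}\,\mathbb P\Big(n-\sum_iV_i\in\{1,3,\dots\}\Big),\qquad \bar C_{n,p+1}=\sum_{l=0}^k2v_l\,\bar C_{n-l,p}, \tag{8}$$
and the law of large numbers gives the capacity $1/\delta$. For uniformly rotated objects, (8) is the iterated Crofton formula of [7]. Theorem 1 shows that it requires no randomness of the spans.

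## IV. Fixed data sets (no averaging, large $n$)

We now freeze the orientations as well. Consider a sequence of data sets with a fixed template, whose frames jointly span $\mathbb R^n$, and with $p/n\to\alpha\in(1/k,\infty)$. By (1), the count depends only on the subspace
$$L=\{(X_1^Tw,\dots,X_p^Tw):w\in\mathbb R^n\}\subset(\mathbb R^k)^p,$$
which is the range of the Gram matrix of the frames. Let $P$ be the orthogonal projection onto $L$, and put
$$\theta=\frac1{k\alpha},\qquad Q=\frac{P-\theta I}{\sqrt{\theta(1-\theta)}}.$$
Then
$$Q^2=I+bQ,\qquad b=\frac{1-2\theta}{\sqrt{\theta(1-\theta)}}. \tag{9}$$

For a matrix $B$ write $\|B\|_q^q=\sum_{a,a'}|B_{aa'}|^q$, and let $\|B\|$ be its operator norm. For a $k\times k$ matrix $A$, let $\hat A$ be the block-diagonal matrix with $p$ copies of $A$. We call the data *incoherent* if
$$\frac1p\,\big\|Q\hat A_1Q\cdots\hat A_mQ\big\|_4^4\longrightarrow0 \tag{10}$$
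for every $m\ge0$ and all traceless $A_1,\dots,A_m$. It suffices that the largest entry of each product tends to zero, at any rate. The case $m=0$ says that most objects have equal leverage and are weakly correlated with each of the others. The cases $m\geq1$ say that the data single out no direction of the template.

We call a sequence of subspaces of $(\mathbb R^k)^p$ *spread* if there is a fixed $\kappa>0$ such that all their vectors satisfy
$$\sum_i|y_i|\ge\kappa\sqrt p\,|y|.$$
This is Kashin's property [19]. Like general position, both conditions are unchanged by invertible linear maps of the inputs.

Assume first that $\alpha\delta<1$, that is, $\delta/k<\theta$. Fix $e\in\operatorname{int}K^*$. We will find $\mu>0$ such that the sets $\mathcal Y_\sigma=\prod_i\sigma_i(\mu e+K^*)$ satisfy
$$2^{-p}\sum_\sigma\operatorname{dist}(L,\mathcal Y_\sigma)^2=o(p). \tag{11}$$

Generate the labels as $\sigma_i=\operatorname{sign}g_i$, with $g$ standard Gaussian in $\mathbb R^p$. Starting from an independent standard Gaussian $h^0\in(\mathbb R^k)^p$, iterate
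$$h^{t+1}=Q\,f(h^t,g), \tag{12}$$
where $f:\mathbb R^k\times\mathbb R\to\mathbb R^k$ acts on each block. Iterations of this form are known as orthogonal, or memory-free, message passing [15,20]. Proving convergence through the correlation of consecutive iterates is an idea of Bolthausen [21]. Let $G$ be a standard Gaussian number independent of $H$. The Appendix proves the following.

**Lemma 1.** *Let the data be incoherent. Let $f$ be smooth, with bounded first and second derivatives, and suppose that*
$$f(-h,-g)=-f(h,g),\qquad\mathbb E[H\cdot f(H,G)]=0,\qquad\mathbb E|f(H,G)|^2=k. \tag{13}$$
*Then there are jointly Gaussian standard vectors $H^0,H^1,\dots$ in $\mathbb R^k$, independent of $G$, whose cross-covariances are multiples of the identity, such that*
$$\frac1p\sum_i\mathbb E\varphi(g_i,h_i^0,\dots,h_i^t)\to\mathbb E\varphi(G,H^0,\dots,H^t)$$
*for every $\varphi$ of polynomial growth that is continuous off $\{g=0\}$. Moreover,*
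$$\mathbb E|H^{t+2}-H^{t+1}|^2=\mathbb E|f(H^{t+1},G)-f(H^t,G)|^2. \tag{14}$$

We first choose $\mu$. Let $\Pi$ be the projection onto $\mu e+K^*$, and put
$$\omega=\frac1k\,\mathbb E[H\cdot\Pi H],\qquad\beta=\frac1k\,\mathbb E|\Pi H|^2.$$
Both are continuous in $\mu$, and $0\le\omega\le1$ because $\Pi$ is monotone and 1-Lipschitz. At $\mu=0$, Eq. (3) gives $\omega=\beta=1-\delta/k>1-\theta$. As $\mu\to\infty$ we have $\beta\to\infty$. Hence some $\mu>0$ satisfies
$$\omega^2=(1-\theta)\beta. \tag{15}$$
The vector $\Pi H-H$ lies in $K$ and is non-zero with positive probability, while $\Pi H\in\operatorname{int}K^*$. Their scalar product thus has positive mean, so $\beta>\omega$. Equation (15) then gives $\omega>1-\theta$, or equivalently
$$\zeta^2:=\frac{(1-\theta)(1-\omega)}{\theta\,\omega}<1.$$

Next we choose $f$. With $\sigma=\operatorname{sign}g$, define
$$Y(h,g)=\sigma\,\Pi(\sigma h),\qquad f_*(h,g)=\sqrt{\frac{1-\theta}{\theta}}\,\Big(\frac{Y(h,g)}{\omega}-h\Big).$$
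By (15), $f_*$ satisfies (13). Given $\epsilon>0$, approximate $f_*$ in Gaussian $L^2$ by an odd smooth function of compact support, subtract a multiple of $h$, and rescale. This produces an $f$ as in Lemma 1 with $\mathbb E|f-f_*|^2\le\epsilon^2$.

Let $H,H'$ be two of the vectors in Lemma 1, and let $Y,Y'$ be their images under $Y(\cdot,G)$. Since the cross-covariance is scalar,
$$\mathbb E[(Y-Y')\cdot(H-H')]=\omega\,\mathbb E|H-H'|^2.$$
Projections onto convex sets satisfy $|Y-Y'|^2\le(Y-Y')\cdot(H-H')$. Expanding the square gives
$$\mathbb E|f_*(H,G)-f_*(H',G)|^2\le\zeta^2\,\mathbb E|H-H'|^2.$$
By (14), the numbers $\Delta_t=(\mathbb E|H^{t+1}-H^t|^2)^{1/2}$ obey $\Delta_{t+1}\le\zeta\Delta_t+2\epsilon$. Fix $t$ such that $\Delta_t\le3\epsilon/(1-\zeta)$.

The vector $y=Y(h^t,g)$ belongs to $\mathcal Y_\sigma$. Since $(I-P)Q=-\sqrt{\theta/(1-\theta)}\,(I-P)$, we have
$$(I-P)y=\omega(I-P)\big[h^t-h^{t+1}+Q(f-f_*)(h^t,g)\big].$$
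Lemma 1 therefore yields
$$\limsup_{p\to\infty}\Big(\frac1p\,\mathbb E|(I-P)y|^2\Big)^{1/2}\le\frac{3\epsilon}{1-\zeta}+\frac{\epsilon}{\sqrt{\theta(1-\theta)}}.$$
Neither $\mu$ nor $\zeta$ depends on $\epsilon$, so (11) follows.

It remains to convert (11) into a count. Let $a>0$ be such that the open ball of radius $a$ around $\mu e$ lies in $K^*$. By (11), for a fraction $1-o(1)$ of the labelings there is $y\in\mathcal Y_\sigma$ with $|y-Py|=o(\sqrt p)$. The vector $Py\in L$ then satisfies all but $o(p)$ of the constraints (1).

Suppose that such a labeling is not realizable. Separating $L$ from the open cone $\prod_i\sigma_i\operatorname{int}K^*$ gives a non-zero $\lambda\in L^\perp$ with $\sigma_i\lambda_i\in K$ for all $i$. Then
$$a\sum_i|\lambda_i|\le\lambda\cdot y=\lambda\cdot(y-Py)\le o(\sqrt p)\,|\lambda|. \tag{16}$$
If $L^\perp$ is spread, this is impossible for large $p$.

Finally, let $\alpha\delta>1$. Exchange $L$ with $L^\perp$ and $K$ with $K^*$. This replaces $\theta$ by $1-\theta$, $Q$ by $-Q$, and $\delta$ by $k-\delta$. Incoherence is preserved and $(k-\delta)/k<1-\theta$, so (11) holds for the exchanged problem. A solution of (1) gives a non-zero vector of $L$ whose blocks lie in $\sigma_iK^*$. This is a vector $\lambda$ for the exchanged problem. If $L$ is spread, (16) excludes it for a fraction $1-o(1)$ of the labelings.

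**Theorem 2.** *Consider any incoherent sequence of data sets with $p/n\to\alpha\in(1/k,\infty)$, and let*
$$\alpha_c=1/\delta(K). \tag{17}$$

*(i) If $\alpha<\alpha_c$, a fraction $1-o(1)$ of the admissible dichotomies can be realized on all but $o(p)$ objects. If in addition $L^\perp$ is spread, then $c_{n,p}\to1$.*

*(ii) If $\alpha>\alpha_c$ and $L$ is spread, then $c_{n,p}\to0$.*

## V. Polynomial surfaces (generic degree $d$)

Let $\mathcal M_0$ be a compact subset of an open hemisphere of $S^{m-1}$, with $m$ fixed. Place $p$ independent, uniformly rotated copies $O_i\mathcal M_0$ in $\mathbb R^D$, and classify them by the sign of a homogeneous polynomial of degree $d$. There are $n=\binom{D+d-1}{d}\sim D^d/d!$ weights.

Let $\phi(x)\in\mathbb R^n$ list a basis of these polynomials, orthonormal for the uniform probability measure on $S^{D-1}$. Define
$$K_d=\operatorname{cone}\{x^{\otimes d}:x\in\mathcal M_0\},$$
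and let $k$ be its dimension. Choose $x_1,\dots,x_k\in\mathcal M_0$ whose tensor powers form a basis of the span of $K_d$, and set
$$R_{\mu\nu}=(x_\mu\cdot x_\nu)^d,\qquad X_i=[\phi(O_ix_1),\dots,\phi(O_ix_k)]\,R^{-1/2}. \tag{18}$$
If $x^{\otimes d}=\sum_\mu z_\mu x_\mu^{\otimes d}$, then $\phi(O_ix)=X_iR^{1/2}z$. The map $x^{\otimes d}\mapsto R^{1/2}z$ is a linear isometry. We are therefore in the setting of Sec. II, with cone $K_d$.

For $d\ge2$ the frames (18) are not rotationally invariant in $\mathbb R^n$, and some of their projections are far from Gaussian. They do satisfy the hypotheses of the next lemma, the first of which is a block form of the condition of Bai and Zhou [22]. Both the lemma and this claim are proved in the Appendix.

**Lemma 2.** *Let the $X_i$ be independent and identically distributed, let $U_i=X_i/\sqrt n$, and let $p/n\to\alpha\in(1/k,\infty)$. Suppose that*

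*(a) $\sup_{\|B\|\le1}\mathbb E\|U_1^TBU_1-n^{-1}(\operatorname{tr}B)I_k\|\to0$;*

*(b) $\max_i\|U_i^TU_i-I_k\|\to0$ in probability;*

*(c) $\mathbb E|X_1^Tw|^2\ge1/C$ and $\mathbb E|X_1^Tw|^6\le C$ for all unit vectors $w$.*

*Then (10) holds in probability. With probability tending to one, $\dim L=n$ and both $L$ and $L^\perp$ are spread, with a fixed $\kappa$.*

In (10) it is enough to take the $A_l$ from a basis, so there are countably many conditions. Every subsequence therefore has a further subsequence along which Theorem 2 applies almost surely. Loads $\alpha\le1/k$ are covered too, because $1/k<1/\delta$ and removing objects cannot decrease $c_{n,p}$.

**Theorem 3.** *Fix $d\geq1$ and $\mathcal M_0$, and let $D\to\infty$ with $p\sim\alpha D^d/d!$. The fraction of admissible dichotomies realized by homogeneous polynomials of degree $d$ tends in probability to $1$ if $\alpha<\alpha_c$ and to $0$ if $\alpha>\alpha_c$, where*
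$$\alpha_c=1/\delta(K_d). \tag{19}$$
*If $\mathcal M_0$ is finite and the matrix $(\rho_{\mu\nu}^d)$ is non-singular, the same holds for the class of all polynomials of degree at most $d$.*

For the last statement, the $x_\mu$ in (18) are all the points of $\mathcal M_0$, and $\phi$ is an orthonormal basis of the larger class restricted to the sphere. The Appendix treats both cases together.

## VI. Discussion

The main result, Theorem 2, makes the capacity $1/\delta$ a property of a single data set, as the capacity $2$ is in Cover's theorem. Three special cases connect our formulas to earlier ones.

(i) For $k=1$, Eq. (7) is the formula of Winder and Zaslavsky [16], and (8) is Cover's.

(ii) For doublets with overlap $\rho$, put $\Psi_2=1-\arccos(\rho)/\pi$. Then $(2v_0,2v_1,2v_2)=(\Psi_2,1,1-\Psi_2)$. The doublet recursion of [2] is therefore exact, for any spans in general position. At degree $d$, Eq. (19) gives
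$$\alpha_c=\Big(\frac12+\frac{\arccos(\rho^d)}{\pi}\Big)^{-1}.$$

(iii) Suppose that a three-dimensional cone meets the unit sphere in a region of perimeter $\ell$ and area $\Omega$. Then $v_2=\ell/4\pi$ and $v_3=\Omega/4\pi$, so that
$$\alpha_c=\Big(\frac12+\frac{\ell+\Omega}{2\pi}\Big)^{-1}.$$
For triplets the region is the spherical triangle with sides $\arccos(\rho_{\mu\nu}^d)$. Already at $d=1$ this differs from the mean-field formula of [2]. For equilateral triplets with $\rho\downarrow-1/2$ it gives $2/5$ in place of $6/13\approx0.46154$, which removes the mismatch with [4] noted in [2].

The last formula also shows that, for curved surfaces, a polytope and its vertices have different capacities. At $d=2$, a pair of orthogonal points has $\alpha_c=1$. For the segment joining them, $K_2$ is half of a circular cone of half-aperture $\pi/4$, so $\ell+\Omega=3\pi/2$ and $\alpha_c=4/5$.

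Incoherence alone does not give exact separation. Duplicating one object preserves (10) and forces $c_{n,p}\le1/2$. Nor can (10) be reduced to its case $m=0$. Take doublets whose midpoints are Gaussian in one half of the coordinates and whose differences are Gaussian in the other half. The case $m=0$ and both spread conditions hold. Yet a dichotomy is realizable exactly when it is realizable on the midpoints, so the capacity is $1$ for every $\rho$.

Some questions remain open. Theorem 2 gives no estimate of the width of the transition, and Theorem 3 keeps the degree fixed. We also do not know whether general position can replace the spread conditions.

## Appendix: Proofs of the lemmas

*a. Flat products.* Let $\gamma,\tilde\gamma$ be independent standard Gaussian vectors, and let $\gamma^u=u\gamma+\sqrt{1-u^2}\,\tilde\gamma$. Lipschitz functions of $\gamma$ satisfy the covariance identity [23] and Pisier's inequality [24]:
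$$\operatorname{Cov}(\psi_1,\psi_2)=\int_0^1\mathbb E[\nabla\psi_1(\gamma^u)\cdot\nabla\psi_2(\gamma)]\,du,\qquad\mathbb E|\psi-\mathbb E\psi|^4\le C\,\mathbb E|\nabla\psi|^4. \tag{A1}$$

In parts a and b, all matrices have operator norm bounded by a constant. Call $B$ *flat* if $\mathbb E\|B\|_4^4=o(p)$. Flatness is preserved by sums and by multiplication with block-diagonal matrices. Since $\|B\|_4^4\le\|B\|^2\|B\|_2^2$, we always have $\|B\|_4^4=O(p)$, and $\|B\|_2=o(\sqrt p)$ implies flatness.

Call a block-diagonal matrix $Z$ *regular* if it has two properties:

- It is a Lipschitz function of a Gaussian vector for the norm $\|\cdot\|_2$, uniformly in $p$.
- $\|\mathbb EZ-\hat A\|_2=o(\sqrt p)$ for some fixed $A$.

Call it *centered* if, in addition, $\operatorname{tr}A=0$. A *chain* is a product $QZ_1Q\cdots Z_mQ$, with $m\geq0$, where the $Z_l$ are centered functions of one Gaussian vector. We show that for incoherent data every chain is flat.

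Write $Z_l=\hat A_l+(Z_l-\mathbb EZ_l)+(\mathbb EZ_l-\hat A_l)$ and expand. Terms containing a factor of the third kind are flat. By (10), every other term has the form
$$T=B_0Y_1B_1\cdots Y_mB_m,$$
possibly with a smaller $m$. Here the $B_l$ are deterministic and flat, and the $Y_l$ are block-diagonal, Lipschitz and of mean zero. A block-diagonal matrix is a sum of $k$ diagonal matrices, each multiplied by a cyclic shift within the blocks. Absorbing the shifts into the $B_l$, we may assume that $Y_l=\operatorname{diag}(y_l)$.

We prove that $T$ is flat by induction on $m$, the case $m=0$ being given. Put $T_{r,s}=B_rY_{r+1}\cdots Y_sB_s$, which by induction is flat when $s-r<m$. Let $\circ$ denote the entrywise product. The covariance identity, applied to the entries of $y_1$, gives
$$\mathbb ET=\sum_{l=2}^m\int_0^1\mathbb E\big[B_0\,(\Gamma_l\circ T_{1,l-1})\,T_{l,m}\big]\,du,\qquad\Gamma_l=\nabla y_1(\gamma^u)\nabla y_l(\gamma)^T.$$
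The matrices $\Gamma_l$ have bounded operator norm, and $\|\Gamma_l\circ T_{1,l-1}\|_2\le\|\Gamma_l\|_4\|T_{1,l-1}\|_4$. Hence $\|\mathbb ET\|_2=o(\sqrt p)$.

For the fluctuations, the chain rule gives
$$|\nabla T_{aa'}|^2\le C\sum_{l=1}^m\sum_j(T_{0,l-1})_{aj}^2\,(T_{l,m})_{ja'}^2.$$
Pisier's inequality and Schur's bound $\|B\circ B\|\le\|B\|^2$ then yield
$$\mathbb E\|T-\mathbb ET\|_4^4\le C\sum_{l}\mathbb E\big\|(T_{0,l-1}\circ T_{0,l-1})(T_{l,m}\circ T_{l,m})\big\|_2^2\le C\sum_l\mathbb E\|T_{l,m}\|_4^4=o(p).$$
Thus $T$ is flat.

*b. Proof of Lemma 1.* We use the covariance identity to prove asymptotic normality, as in [23]. Let $\gamma=(g,h^0)$ and $x_i=(g_i,h_i^0,\dots,h_i^t)$. The vector $(x_1,\dots,x_p)$ is an odd Lipschitz function of $\gamma$, uniformly in $p$. Each $x_i$ therefore has mean zero and uniformly sub-Gaussian tails.

We prove the following statement by induction on $t$.

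$(\mathrm S_t)$ For all $s,s'\le t$ and $u\in[0,1]$, there are numbers $\lambda_{ss'}(u)$ such that the matrices
$$\nabla h^s(\gamma^u)\nabla h^{s'}(\gamma)^T-\lambda_{ss'}(u)I\qquad\text{and}\qquad\partial_gh^s$$
are flat. Moreover $\int_0^1\lambda_{ss}(u)\,du=1$.

The case $t=0$ is immediate. We first draw the consequences of the flatness in $(\mathrm S_t)$. Taking diagonal blocks gives
$$\frac1p\sum_i\mathbb E\big\|\nabla x_i(\gamma^u)\nabla x_i(\gamma)^T-\Lambda(u)\big\|\to0,\qquad\Lambda(u)=1\oplus\big(\lambda_{ss'}(u)I_k\big)_{s,s'}.$$
By dominated convergence this remains true after integration over $u$. The integrated error thus tends to zero uniformly over some set of $p-o(p)$ sites $i$.

Put $\Sigma=\int_0^1\Lambda(u)\,du$, fix a vector $z$, and let $\psi(r)=\mathbb E\exp(\mathrm i r\,z\cdot x_i)$. At these sites (A1) gives
$$\psi'(r)=-r\,(z^T\Sigma z)\,\psi(r)+o(1),$$
locally uniformly in $r$. Hence the law of $x_i$ converges to $N(0,\Sigma)$. Together with the tail bound, this gives the convergence of averages asserted in the lemma.

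The same argument applies to the pair $(x_i(\gamma),x_i(\gamma^u))$, regarded as a function of $(\gamma,\tilde\gamma)$. If $v$ is the integration variable in (A1), the limiting kernel of the pair has diagonal blocks $\Lambda(v)$ and off-diagonal blocks $u\Lambda(uv)$. So the pair also has one limiting law, common to all but $o(p)$ sites. It follows that every matrix
$$\operatorname{diag}_i\,\varphi\big(x_i(\gamma),x_i(\gamma^u)\big),$$
with $\varphi$ a bounded Lipschitz function with values in $\mathbb R^{k\times k}$, is regular. For fixed $u$ these matrices form an algebra $\mathcal Z$, closed under transposition.

We now prove $(\mathrm S_{t+1})$. For $s\le t$, let $J_s$ and $N_s$ be block-diagonal, with blocks $\partial_hf(h_i^s,g_i)$ and $\partial_gf(h_i^s,g_i)$ respectively. The matrix $J_s$ is centered, because $H^s$ is standard and
$$\mathbb E\operatorname{tr}\partial_hf(H,G)=\mathbb E[H\cdot f(H,G)]=0.$$
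Differentiating (12) gives, for $1\le s\le t+1$,
$$\partial_{h^0}h^s=V_{s,0}J_0,\qquad\partial_gh^s=\sum_{r<s}V_{s,r}N_r,\qquad V_{s,r}=QJ_{s-1}Q\cdots J_{r+1}Q,$$
with $V_{s,s-1}=Q$. The $V_{s,r}$ are chains, so both derivatives are flat. This also settles the kernels with $s=0$ or $s'=0$.

Each remaining kernel is a sum of products $VMV'$, where $M\in\mathcal Z$ and $V,V'$ are chains with factors in $\mathcal Z$. We claim that such a product is a constant multiple of $I$ plus a flat matrix. Write $M=\tau I+M_0$ with $M_0$ centered, and write $V=\tilde VQ$ and $V'=Q\tilde V'$. By (9),
$$VMV'=VM_0V'+\tau b\,\tilde VQ\tilde V'+\tau\,\tilde V\tilde V'.$$
The products $VM_0V'$ and $\tilde VQ\tilde V'$ are chains. For $\tilde V\tilde V'$ there are three cases:

- If $V=V'=Q$, it equals $I$.
- If exactly one of $V,V'$ equals $Q$, it is the product of a chain and a block-diagonal matrix, hence flat.
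- Otherwise it is a shorter product of the form $VMV'$.

The claim follows by induction on the length.

The flatness in $(\mathrm S_{t+1})$ is now proved, so the Gaussian limit holds up to time $t+1$. Write $f^s=f(h^s,g)$. Since the cross-covariances are scalar, (13) gives $\mathbb E[f^s\cdot h^{s'}]=o(p)$ for $s\le t$ and $s'\le t+1$. By (9), for $s,s'\le t$,
$$\mathbb E[h^{s+1}\cdot h^{s'+1}]=\mathbb E[f^s\cdot f^{s'}]+b\,\mathbb E[f^s\cdot h^{s'+1}]=\mathbb E[f^s\cdot f^{s'}]+o(p).$$
Taking $s=s'=t$ shows that $H^{t+1}$ is standard, which completes the induction. The same identity gives (14). ∎

*c. Proof of Lemma 2.* Let $U=[U_1,\dots,U_p]$ and $\mathcal G=U^TU$. "With high probability" means with probability tending to one.

*The subspace $L^\perp$.* We use Theorem 3.1 of Guédon, Litvak, Pajor and Tomczak-Jaegermann [25], in the following form. Take $O(n)$ independent vectors $\xi_i\in\mathbb R^n$ with $\mathbb E|\xi_i\cdot w|^6\le C$ for all unit $w$, and with $\max_i\big||\xi_i|^2/n-1\big|\to0$ in probability. For every $\epsilon>0$ there is $\eta>0$ such that, with high probability, every set of at most $\eta n$ of the vectors $\xi_i/\sqrt n$ has Gram matrix within $\epsilon$ of the identity in operator norm. The estimates depend only on the bounds in these hypotheses.

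Let $\mathcal G'$ be $\mathcal G$ with its diagonal blocks removed. For a choice $j\in\{1,\dots,k\}^p$ of one coordinate in each block, let $I_j$ be the corresponding coordinate projection. Then $\mathcal G'$ is $k^2$ times the average over $j$ of $I_j\mathcal G'I_j$.

For each $j$ the chosen columns are independent. Hence, with high probability and uniformly in $j$, all principal submatrices of $I_j\mathcal G'I_j$ on at most $\eta n$ blocks have norm at most $1/(4k^2)$. The $k$ constant choices of $j$ show that $\|U\|\le C$ with high probability. On this event every term of the average is bounded, and by Markov's inequality the fraction of exceptional $j$ tends to zero in probability. Together with (b), this gives, with high probability,
$$|U\lambda|\ge|\lambda|/2\quad\text{for all }\lambda\text{ supported on at most }\eta n\text{ blocks}.$$

For any $\lambda$, if $S$ indexes its $s$ largest blocks, then
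$$|\lambda_{S^c}|\le s^{-1/2}\sum_i|\lambda_i|. \tag{A2}$$
Take $\lambda\in L^\perp=\ker U$ and $s=\lfloor\eta n\rfloor$. Then $|\lambda_S|\le2|U\lambda_{S^c}|\le C|\lambda_{S^c}|$, so (A2) shows that $L^\perp$ is spread.

*Polynomials in $\mathcal G$.* We work on the event $\|U\|\le C$. It is contained in the corresponding event for $U$ with blocks $i$ and $j$ deleted, which is independent of those blocks.

Let $S(A)=\sum_jU_jAU_j^T$. For arbitrary $A_1,\dots,A_m$, the matrix $T=\mathcal G\hat A_1\mathcal G\cdots\hat A_m\mathcal G$ has blocks
$$T_{ij}=U_i^TS(A_1)\cdots S(A_m)U_j.$$
For $i\ne j$, split the terms $i$ and $j$ off each $S(A_l)$ and expand. Every resulting product contains a factor $U_i^TBU_j$, with $B$ bounded and independent of $U_i,U_j$. By (c), its fourth moment is $O(n^{-2})$. The off-diagonal blocks thus contribute $O(1)$ to the mean of $\|T\|_4^4$.

For $i=j$, split off the term $i$ and apply (a) to each factor $U_i^TBU_i$. Put
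$$\tau(A_r,\dots,A_s)=n^{-1}\operatorname{tr}S(A_r)\cdots S(A_s),$$
which changes by $O(1/n)$ when one block is deleted. Up to an error that vanishes in mean, $T_{ii}$ is then a universal polynomial in the $A_l$ and in the traces $\tau$ of length at most $m$. On the other hand,
$$\tau(A_0,A_1,\dots,A_m)=n^{-1}\sum_i\operatorname{tr}(A_0T_{ii}).$$
By induction on $m$, all these traces converge in probability to limits that do not depend on the law of the frames. Consequently, for every non-commutative polynomial $T$ in $\mathcal G$ and matrices $\hat A$, there is a $k\times k$ matrix $M_T$ such that
$$p^{-1}\|T-\hat M_T\|_4^4\to0\quad\text{in probability}. \tag{A3}$$
The matrix $M_T$ is the same as for standard Gaussian frames, which satisfy (a)–(c).

*The subspace $L$.* Fix $1/k<\alpha'<\alpha$, and let $U'$ consist of the first $p'=\lfloor\alpha'n\rfloor$ blocks. By the previous step, the spectrum of $U'U'^T$ has the same limit as in the Gaussian case. This is a Marchenko–Pastur law with lower edge $(\sqrt{k\alpha'}-1)^2>0$. So, with high probability, there is a subspace $\mathcal F$ of dimension $o(n)$ such that
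$$|w|\le|\Pi_{\mathcal F}w|+C|U'^Tw|\quad\text{for all }w.$$

Let $\mathcal T$ be the set of unit vectors $w$ with $\sum_{i\le p'}|U_i^Tw|\le\epsilon\sqrt p$. By (A2), for $w\in\mathcal T$ the vector $U'^Tw$ is within $\sqrt\epsilon$ of a vector of norm at most $C$ supported on $\lceil\epsilon p\rceil$ blocks. Cover these vectors, and the unit ball of $\mathcal F$, at scale $\sqrt\epsilon$. This gives a $C\sqrt\epsilon$-net in $\mathcal T$ that depends only on $U'$ and has at most $\exp[Cn\epsilon\log(1/\epsilon)]$ points.

By (c) and the Paley–Zygmund and Chernoff inequalities, there is $a_0>0$, independent of $\epsilon$, such that each fixed unit $w$ satisfies
$$\sum_{i>p'}|U_i^Tw|\ge a_0\sqrt p$$
with probability at least $1-e^{-a_0n}$. For small $\epsilon$, this holds with high probability on the whole net. The sum is $C\sqrt p$-Lipschitz in $w$, so the bound holds with $a_0/2$ on all of $\mathcal T$. Therefore
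$$\sum_i|U_i^Tw|\ge\min(\epsilon,a_0/2)\,\sqrt p\,|w|\quad\text{for all }w.$$
It follows that $L$ is spread and has dimension $n$. It also follows that the non-zero eigenvalues of $\mathcal G$ lie in a fixed interval $[1/C,C]$.

*Incoherence.* By this spectral gap, $P$ can be approximated in operator norm by polynomials in $\mathcal G$. Given $\epsilon>0$, the product in (10) is therefore within $\epsilon$ of a fixed polynomial $T$, with high probability, both for our frames and for Gaussian ones.

For Gaussian frames $P$ is a uniformly random projection, and it is asymptotically free from the matrices $\hat A$ [26]. In particular,
$$p^{-1}\operatorname{tr}(\hat A_0Q\hat A_1Q\cdots\hat A_mQ)\to0$$
for every $A_0$ and all traceless $A_1,\dots,A_m$. This forces $\|M_T\|\le k\epsilon$. Applying (A3) to our frames and letting $\epsilon\to0$ proves (10). ∎

*d. Polynomial features.* We check (a)–(c) for the frames (18). In both cases of Theorem 3, the class of polynomials is a sum of spaces of spherical harmonics of degrees $j\le d$. Their dimensions $n_j$ satisfy $n_d/n\to1$. We take the basis $\phi$ adapted to this sum.

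Let $P_j$ be the Gegenbauer polynomials, normalized by $P_j(1)=1$. On $[-1,1]$ we have $|P_j|\le1$, and $P_j(t)\to t^j$ as $D\to\infty$. For unit vectors with $x\cdot x'=t$, the addition theorem and the Funk–Hecke formula [27] give
$$\phi(x)\cdot\phi(x')=\sum_jn_jP_j(t),\qquad\mathbb E[\phi(Ox')\phi(Ox)^T]=\bigoplus_jP_j(t)I_{n_j}.$$

The first identity proves (b). With Markov's inequality $|P_j'|\le j^2$, it also shows that $\phi/\sqrt n$ has unit norm and is $d$-Lipschitz. So, for $\|B\|\le1$, the function
$$O\mapsto n^{-1}\phi(Ox)^TB\,\phi(Ox')$$
is $2d$-Lipschitz. By concentration of measure on $SO(D)$, its variance is $O(d^2/D)$ [28]. By the second identity, its mean is $t^d\,n^{-1}\operatorname{tr}B+o(1)$, uniformly in $B$. Multiplying on both sides by $R^{-1/2}$ proves (a).

Finally, $w\cdot\phi(Ox)$ has second moment $|w|^2$. A spherical harmonic of degree $j$ has $L^6$ norm at most $5^{j/2}$ times its $L^2$ norm [29]. Since $R$ is fixed and non-singular, these two facts prove (c). ∎
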